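\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dynamic Influence Tracking under Stability:\\ Sharp Subexponential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dynamic Influence Tracker (DIT) of Xu and Wu estimates how deleting a sample changes SGD within a time window. Its error bound grows like $e^{A}$, where $A$ is the training time in units of curvature, even though the analysis assumes that the true effect of the deletion stays small. We show that this growth can be greatly reduced if duplicating the sample also has a small effect. We prove three results for the unmodified estimator, in any dimension and without convexity or convergence. 1) The factor $e^A$ falls to $e^{A/(r-1)}$ for $C^r$ gradients and to $\exp((2+o(1))\sqrt{A\ln2})$ for analytic losses, and the bound shrinks with the window. 2) Both rates are optimal, including the constants in the exponents. 3) For a sample used once in SGD with Gaussian noise, the duplication condition follows from the deletion condition, which is then needed only in expectation.
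\end{abstract}

\section{Introduction}
Trajectory-based methods estimate the influence of a sample by linearizing SGD along the recorded run~\cite{hara}. Xu and Wu~\cite{xu} extend this approach to a window $[t_1,t_2]$. Suppose that the Hessians have norm at most $M_H$ and are $L_H$-Lipschitz, and that deleting the sample moves the iterates by at most $M$ and the batch Hessians by at most $\epsilon_H$. Their main theorem bounds the expected error by
\begin{equation}\label{eq:old}
\frac{L_HM^2/2+\epsilon_HM}{M_H}\Big(e^{M_H\eta_{\max}(t_2+1)}+e^{M_H\eta_{\max}(t_1+1)}-2\Big).
\end{equation}
After a training time logarithmic in $1/M$, this exceeds the quantity being estimated, however short the window is. The later bounds of Shi et al.~\cite{shi} are also exponential. We therefore ask two questions:

\textit{1) If training is stable, must the error of its linearization still grow exponentially?}

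\textit{2) If not, what is the true growth rate?}

The difficulty is that stability constrains only finite changes of the data. The products of SGD Jacobians may still be exponentially large, and they act on every Taylor remainder. We avoid summing these remainders by viewing each iterate as a function of the multiplicity of the sample. Stability bounds the low-degree part of this function at all times, so only the high-degree part can be amplified. Smoothness makes that part very small.

Our contributions are as follows:
\begin{itemize}
\item \textbf{Subexponential Error Growth.} Theorem~\ref{thm:main} gives the rates in Table~\ref{tab}. For analytic losses, the training time covered by the guarantee is squared, up to a constant factor.
\item \textbf{Matching Lower Bounds.} Our hypotheses are stronger than those of~\cite{xu} in two ways: more derivatives, and stability under duplication. Theorem~\ref{thm:lower} shows that neither can be dropped and that the exponents are exact.
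\item \textbf{Deletion Stability under Noise.} Theorem~\ref{thm:noise} removes the duplication hypothesis for a sample that is used once in noisy SGD.
\end{itemize}

\begin{table}[h]
\centering
\caption{Error amplification, and training time up to which the error is guaranteed to be small relative to $M$ (leading order). The small parameter $\mu$ is defined in Eq.~\eqref{eq:mu}.}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Amplification & Training time $A$\\
\midrule
Lipschitz Hessian, by the argument of~\cite{xu} & $e^{A}$ & $\ln(1/\mu)$\\
$C^r$ gradient, duplication stability (this paper, sharp) & $e^{A/(r-1)}$ & $(r-1)\ln(1/\mu)$\\
Analytic loss, duplication stability (this paper, sharp) & $e^{(2+o(1))\sqrt{A\ln2}}$ & $\ln^2(1/\mu)/(4\ln2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
The training samples are $z_1,\dots,z_N$, the parameter is $\theta\in\mathbb R^p$, and $g(z;\theta)=\nabla_\theta\ell(z;\theta)$. Step $t$ uses the batch $S_t$ and the learning rate $\eta_t>0$. Vectors carry the Euclidean norm and multilinear maps the operator norm. We write $\|f\|_I=\sup_{w\in I}\|f(w)\|$. Fix a sample $z_j$ and put
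\[
\bar g_t(\theta)=\frac1{|S_t|}\sum_{i\in S_t}g(z_i;\theta),\qquad \omega_t=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}.
\]

\begin{definition}[Reweighted SGD]
For $w\in\mathbb R$, let $\theta_w^{[0]}=\theta^{[0]}$ and
\begin{equation}\label{eq:sgd}
\theta_w^{[t+1]}=\theta_w^{[t]}-\eta_t\bar g_t(\theta_w^{[t]})-w\,\omega_t\,g(z_j;\theta_w^{[t]})+\xi_t .
\end{equation}
The vectors $\xi_t$ do not depend on $w$, and they are zero for plain SGD. We write $\theta^{[t]}=\theta_0^{[t]}$ and $d_t(w)=\theta_w^{[t]}-\theta^{[t]}$.
\end{definition}

The value $w=0$ gives the recorded run, and $w=-1$ gives the counterfactual SGD of~\cite{hara,xu}. An integer $w\geq1$ adds $w$ copies of $z_j$ to each batch containing it. As in those papers, the denominators $|S_t|$ are kept fixed.

\begin{definition}[Training Time]
Given a Hessian bound $M_H$, let $a_t=\eta_tM_H$ and $A_t=\sum_{s<t}\ln(1+a_s)$. Thus $A_t\le M_H\sum_{s<t}\eta_s$.
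\end{definition}

\section{Influence Error in Time Window}
\subsection{Problem Formulation}
For $0\le t_1<t_2$, the target is $\Delta\theta_{-j}^{[t_1,t_2]}=d_{t_2}(-1)-d_{t_1}(-1)$. With $H^{[t]}=\nabla\bar g_t(\theta^{[t]})$ and $Z_t=I-\eta_tH^{[t]}$, the DIT estimator can be written as
\[
\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=\widehat{\Delta\theta}_{-j}^{[t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1]},\qquad
\widehat{\Delta\theta}_{-j}^{[t+1]}=Z_t\widehat{\Delta\theta}_{-j}^{[t]}+\omega_tg(z_j;\theta^{[t]}),\qquad \widehat{\Delta\theta}_{-j}^{[0]}=0 .
\]
Differentiating Eq.~\eqref{eq:sgd} at $w=0$ gives the known identity $\widehat{\Delta\theta}_{-j}^{[t]}=-d_t'(0)$ (see, e.g.,~\cite{shi}). Hence
\begin{equation}\label{eq:err}
\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}=e_{t_2}-e_{t_1},\qquad e_t:=d_t(-1)+d_t'(0).
\end{equation}

\subsection{Assumptions}
Let $r\in\{2,3,\dots\}\cup\{\infty\}$ and $M_H,\rho,M,K>0$.
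\begin{enumerate}[label=(B\arabic*)]
\item Smoothness of Order $r$: For all $t<t_2$ and $i\in S_t$, the map $g(z_i;\cdot)$ is $C^r$ near the closed ball of radius $\rho$ about $\theta^{[t]}$. On this ball, $\|\nabla^kg(z_i;\cdot)\|\le k!\,M_H\rho^{1-k}$ for all integers $1\le k\le r$.
\item Stability up to $K$ Copies: $\|d_t(k)\|\le M|k|$ for all $t\le t_2$ and all integers $-1\le k\le K$.
\end{enumerate}

For $r=2$, (B1) corresponds to the Hessian assumptions of~\cite{xu} with $L_H=2M_H/\rho$. The case $r=\infty$ covers real-analytic losses with iterates in a bounded set, such as networks with tanh, softplus or GELU activations. Indeed, if $M_H$ bounds the Hessians near that set, Cauchy's estimates give (B1) for small enough $\rho$.

The case $k=-1$ of (B2) is Assumption (A6) of~\cite{xu}. That assumption is stated on the window, but its proof uses it from step $0$. By the triangle inequality, (B2) holds if the same deletion bound is valid whenever the data contain at most $K+1$ copies of $z_j$. Products of the $Z_t$ may still grow at the full exponential rate.

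\subsection{Estimation Error Analysis}
Let $A=A_{t_2}$ and $\Omega=\sum_{t<t_2}\omega_t$. We assume $\Omega>0$, since otherwise the error is zero. Define
\begin{equation}\label{eq:mu}
\mu=\frac M\rho+M_H\Omega+\frac1K,\qquad
\varphi=\min\Big\{1,\ \sum_{t=t_1}^{t_2-1}\Big(a_t+\frac{\omega_t}{\Omega}\Big)\Big\}.
\end{equation}
Under uniform batch sampling, $\Omega$ has mean $N^{-1}\sum_{t<t_2}\eta_t$.

\begin{theorem}[Error Bound for DIT under Stability]\label{thm:main}
There is an absolute constant $C\geq1$ with the following property. Assume (B1) and (B2). If $r=\infty$, assume also that $\eta_t\le2/M_H$ for $t<t_2$. Put
\[
\Psi_r(A)=C^re^{A/(r-1)}\quad(r<\infty),\qquad
\Psi_\infty(A)=C\exp\Big(2\sqrt{A\ln2}+CA^{1/4}\ln(2+A)\Big).
\]
If $\mu\Psi_r(A)\le1$, then $\|e_t\|\le M\mu\Psi_r(A)$ for all $t\le t_2$, and
\begin{equation}\label{eq:main}
\Big\|\Delta\theta_{-j}^{[t_1,t_2]}-\widehat{\Delta\theta}_{-j}^{[t_1,t_2]}\Big\|\le2\varphi\,M\mu\,\Psi_r(A).
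\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:window}--\ref{app:analytic}.

\begin{remark}
We note several features of the bound:
\begin{itemize}
\item It holds for each batch sequence and has no explicit dependence on $p$. The product $M\mu$ takes the place of the prefactor in Eq.~\eqref{eq:old}.
\item The condition $\mu\Psi_r(A)\le1$ says only that the bound on $\|e_t\|$ does not exceed $M$, which the zero estimate already achieves.
\item For the DIT score with query function $q$, the error is $|\langle q(t_2),e_{t_2}\rangle-\langle q(t_1),e_{t_1}\rangle|\le(\|q(t_1)\|+\|q(t_2)\|)M\mu\Psi_r(A)$.
\item Suppose only that $\|\nabla^kg\|\le(k!)^\gamma M_H\rho^{1-k}$ for all $k$, with $\gamma\ge1$. Since $k!\le r^{k-1}$ for $k\le r$, (B1) holds for each finite $r$ with radius $\rho r^{1-\gamma}$. The choice $r=2+\lceil\sqrt A\rceil$ gives amplification $e^{O_\gamma(1+\sqrt A)}$. So subexponential growth holds in every Gevrey class.
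\end{itemize}
\end{remark}

\section{Optimality and the Role of Stability}
\subsection{Matching Lower Bounds}
Let $\Phi_r(A)=e^{A/(r-1)}$ for $r<\infty$, and let $\Phi_\infty(A)=e^{2\sqrt{A\ln2}}$.

\begin{theorem}[Optimality of the Exponents]\label{thm:lower}
Fix $\eta\in(0,1]$. Consider $T$ steps of one-pass plain SGD with learning rate $\eta$, batch size $b$ and a prescribed batch order. Take the window $[0,T]$ and set $M_H=1$, $\rho=1/4$, $M=5/b$. There is $c_\eta>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $2\le r\le\infty$. For arbitrarily large $A$ and every integer $b\ge8\Phi_r(A)$, some instance satisfies (B1) and (B2) with $\mu\le5M$ and has
\[
\|e_T\|\ge c_\eta M^2\Phi_r(A).
\]
\item Let $K\ge1$, $T\ge2$ and $b=\lceil Ke^A\rceil$. Some instance satisfies (B1) with $r=\infty$, (B2) with this $K$, and $M/\rho+M_H\Omega\le5M$, and has
\[
\|e_T\|\ge c_\eta M^2e^A\ge c_\eta M/K .
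\]
\end{enumerate}
\end{theorem}

Taking $b$ large in (i) shows that the exponents of Theorem~\ref{thm:main} are optimal. Taking $b=\lceil8\Phi_r(A)\rceil$ gives an error of order $M$, so the training times in Table~\ref{tab} are optimal as well. The case $r=2$ shows that stability alone does not improve on $e^A$. Part (ii) shows that analyticity with only deletion stability does not improve on it either, and that the term $1/K$ in $\mu$ is needed. The constructions are in Appendix~\ref{app:lower}.

\subsection{Deletion Stability under Noise}
If $z_j$ is used once, then duplicating it is the same as shifting the noise at that step. This lets us derive (B2) from the deletion assumption of~\cite{xu}.

\begin{theorem}[From Deletion to Duplication]\label{thm:noise}
Let the learning rates and batch sizes be deterministic. Suppose that $z_j$ is used only at a fixed step $s<t_2$ and that $\|g(z_j;\cdot)\|\le G$. Let $\xi_s\sim\mathcal N(0,\tau^2I)$ be independent of all other randomness, and assume
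\[
\mathbb E\max_{t\le t_2}\|d_t(-1)\|\le\bar M .
\]
Then, for $0<\delta<1$, (B2) holds with probability at least $1-\delta$ with
\[
M=\frac{81\bar M}{\delta},\qquad K=\frac{\tau}{\omega_sG\sqrt{2\ln(4/\delta)}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:noise}. For analytic losses and fixed $\delta$, the term $\Psi_\infty(A)/K$ is therefore small once the noise level $\tau$ exceeds the single-sample update $\omega_sG$ by a factor $e^{O(1+\sqrt A)}$.

\section{Related Works}
Hara et al.~\cite{hara} introduced the linearized estimator, with a non-convex error bound that is exponential in the sum of the learning rates. Xu and Wu~\cite{xu} added time windows and the assumption of a bounded parameter difference. Shi et al.~\cite{shi} correct for repeated visits to a sample. Their bounds need no stability assumption and contain the factor $\exp(2M_H\sum_t\eta_t)$. Wang et al.~\cite{wang} tighten the analysis of~\cite{hara} when the learning rates and Hessian norms decay, and Deng et al.~\cite{deng} give a computable proxy for the error.

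Ilyas and Engstrom~\cite{magic} stress that attribution requires the trained model to depend smoothly on the data weights. Gunn~\cite{gunn} predicts deletions from higher derivatives in the weights, assuming that the Taylor coefficients decay. Here we derive derivative bounds, in the weight of one sample, from a condition on finite differences of the kind studied in algorithmic stability~\cite{hardt}.

The principle that smoothness suppresses complexity in a thin tube around an orbit, with a gain of order $1/r$ in the exponent, is due to Yomdin~\cite{yomdin87}. His rescaling argument is the model for Appendix~\ref{app:finite}. Rates for analytic and ultradifferentiable maps appear in~\cite{yomdin91,bly,bn}. Those works concern entropy and volume growth, whereas we need a dimension-free derivative bound at one point from information at integer weights only. Our other tools are classical: interpolation of Landau--Kolmogorov type, the Markov brothers' inequality~\cite{rivlin}, the passage from a grid to an interval as in~\cite{ez}, submultiplicative weights, and the covering proof of the Hardy--Littlewood maximal inequality. The analytic lower bound uses the logistic map, whose iterates are rescaled Chebyshev polynomials.

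\section{Conclusion}
For training that is stable under deleting and duplicating a sample, we have determined the worst-case growth of the DIT error at each integer order of smoothness and for analytic losses. In the analytic case it is $\exp((2+o(1))\sqrt{A\ln2})$. The results do not cover nonsmooth activations such as ReLU. The lower bounds use a prescribed batch order, so random sampling may allow further gains.

\appendices
\section{Reduction from Windows to Endpoints}\label{app:window}
Appendices~\ref{app:finite} and~\ref{app:analytic} prove that $\|e_t\|\le E:=M\mu\Psi_r(A)$ for $t\le t_2$. Here we deduce Eq.~\eqref{eq:main}.

Write $\theta=\theta^{[t]}$ and $d=d_t(-1)$. Since $\mu\le1$, we have $\|d\|\le M\le\rho$. Subtracting the recursions gives
\[
e_{t+1}-e_t=-\eta_tH^{[t]}e_t-\eta_t\big(\bar g_t(\theta+d)-\bar g_t(\theta)-H^{[t]}d\big)+\omega_t\big(g(z_j;\theta+d)-g(z_j;\theta)\big).
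\]
By (B1) and $E\ge M\mu$,
\[
\|e_{t+1}-e_t\|\le a_tE+a_tM^2/\rho+\omega_tM_HM\le2E(a_t+\omega_t/\Omega).
\]
Sum this over the window. Together with $\|e_{t_2}-e_{t_1}\|\le2E$ and Eq.~\eqref{eq:err}, it gives Eq.~\eqref{eq:main}.

\section{Error Analysis for Finite Smoothness}\label{app:finite}
Let $r<\infty$ and $c=33^r$.

\begin{lemma}[Interpolation from Integer Weights]\label{lem:interp}
Let $h\ge r$, $I=[-1,h]$ and $f\in C^r(I;\mathbb R^p)$. Suppose that $\|f(k)\|\le Mh$ for all integers $0\le k\le h$ and that $\|f^{(r)}\|_I/r!\le Mh^{1-r}$. Then $\|f^{(i)}\|_I/i!\le cMh^{1-i}$ for $0\le i\le r$.
\end{lemma}
\begin{proof}
By pairing with unit vectors we may assume $p=1$. Let $i<r$ and $v=\lfloor h/(r-1)\rfloor\ge h/(2r-2)$. Let $P$ be the polynomial of degree less than $r$ that interpolates $f$ at $0,v,\dots,(r-1)v$. By Rolle's theorem, $(f-P)^{(i)}$ has $r-i$ distinct zeros in $I$. As $|I|\le2h$, the interpolation remainder formula gives
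\[
\frac{\|(f-P)^{(i)}\|_I}{i!}\le\frac{(2h)^{r-i}\|f^{(r)}\|_I}{i!\,(r-i)!}\le3^rMh^{1-i}.
\]
In Newton's form of $P$, the coefficient of $\prod_{l<m}(w-lv)$ has modulus at most $2^mMh/(m!\,v^m)$. The $i$th derivative of this product, divided by $i!$, is at most $\binom mi(2h)^{m-i}\le3^mh^{m-i}$ on $I$. Therefore
\[
\frac{\|P^{(i)}\|_I}{i!}\le Mh^{1-i}\sum_{m<r}\frac{(12(r-1))^m}{m!}\le(12e)^{r-1}Mh^{1-i}.
\]
Finally, $3^r+(12e)^{r-1}\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $r<\infty$]
\textbf{Step 1: A Shrinking Range of Weights.}
Define $h_0=1/(2r^2c^2\mu)\le K$ and
\[
\epsilon_t=h_t\Big(2rc^2\frac M\rho\frac{a_t}{1+a_t}+6cM_H\omega_t\Big),\qquad
h_{t+1}=h_t\big[(1+a_t)(1+\epsilon_t)\big]^{-1/(r-1)} .
\]
Then $h_t\le h_0e^{-A_t/(r-1)}$. The inequality $1-x^{r-1}\le(r-1)(1-x)$ with $x=(1+a_t)^{-1/(r-1)}$ gives
\[
\frac{a_t}{1+a_t}e^{-A_t/(r-1)}\le(r-1)\big(e^{-A_t/(r-1)}-e^{-A_{t+1}/(r-1)}\big).
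\]
Summing, we find $\sum_{t<t_2}\epsilon_t\le h_0(2r^2c^2M/\rho+6cM_H\Omega)\le1$. So for $t\le t_2$ and a large enough absolute constant $C$,
\begin{equation}\label{eq:ht}
c/h_t\le2er^2c^3\mu\,e^{A/(r-1)}\le\mu\Psi_r(A)\le1 .
\end{equation}
In particular $r\le h_t\le K$. Put $I_t=[-1,h_t]$.

\textbf{Step 2: Bounding the Highest Derivative.}
We prove by induction that $d_t$ is $C^r$ on $I_t$ and that
\begin{equation}\label{eq:ind}
\|d_t^{(r)}\|_{I_t}/r!\le Mh_t^{1-r}.
\end{equation}
This holds for $d_0=0$. Assume it at time $t$, and write $h=h_t$. By (B2) and Lemma~\ref{lem:interp},
\begin{equation}\label{eq:low}
\|d_t^{(i)}\|_{I_t}/i!\le cMh^{1-i},\qquad0\le i\le r .
\end{equation}
Let $u=cMh/\rho\le1/r$. Then $\|d_t\|_{I_t}\le u\rho$, so (B1) applies at $\theta_w^{[t]}$ for all $w\in I_t$.

Let $g$ stand for $\bar g_t$, or for $g(z_j;\cdot)$ if $j\in S_t$. For $1\le m\le r$, the chain rule gives
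\[
\frac1{m!}\frac{d^m}{dw^m}g(\theta_w^{[t]})=\sum_{k=1}^m\ \sum_{\substack{i_1+\dots+i_k=m\\ i_1,\dots,i_k\ge1}}\frac{\nabla^kg(\theta_w^{[t]})}{k!}\Big[\frac{d_t^{(i_1)}}{i_1!},\dots,\frac{d_t^{(i_k)}}{i_k!}\Big].
\]
By (B1) and Eq.~\eqref{eq:low}, the $k$th inner sum has norm at most $cM_HMh^{1-m}\binom{m-1}{k-1}u^{k-1}$. So the whole expression is at most $3cM_HMh^{1-m}$. For $m=r$, the terms with $k\ge2$ total at most $2ru\,cM_HMh^{1-r}$, and by Eq.~\eqref{eq:ind} the term $k=1$ is at most $M_HMh^{1-r}$.

Since $|w|\le h$, Leibniz's rule bounds the $r$th derivative of $w\,g(z_j;\theta_w^{[t]})$, divided by $r!$, by $6cM_HMh^{2-r}$ when $j\in S_t$. Differentiating Eq.~\eqref{eq:sgd} $r$ times now yields
\[
\frac{\|d_{t+1}^{(r)}\|_{I_t}}{r!}\le Mh^{1-r}\big(1+a_t+2rcu\,a_t+6cM_H\omega_th\big)\le Mh^{1-r}(1+a_t)(1+\epsilon_t)=Mh_{t+1}^{1-r}.
\]
As $I_{t+1}\subseteq I_t$, the induction is complete.

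\textbf{Step 3: Final Bound.}
We have $d_t(0)=0$. Taylor's theorem and Eqs.~\eqref{eq:low} and~\eqref{eq:ht} give $\|e_t\|\le\|d_t''\|_{I_t}/2\le cM/h_t\le M\mu\Psi_r(A)$.
\end{proof}

\section{Error Analysis for Analytic Losses}\label{app:analytic}
\subsection{Normalization and Tools}
Assumption (B1) remains true when $\rho$ is decreased. We replace $\rho$ by $M/\mu\le\rho$, keeping the number $\mu$, and then divide $\theta$, $g$ and $\xi_t$ by this radius. This preserves $M_H$, the $a_t$ and the ratio $\|e_t\|/M$. We may thus assume
\[
\rho=1,\qquad M=\mu,\qquad M_H\Omega\le\mu,\qquad K\ge1/\mu .
\]
By (B1), each $g(z_i;\cdot)$ with $i\in S_t$ equals its Taylor series in the open unit ball about $\theta^{[t]}$. Hence, wherever $\|d_t(w)\|<1$,
\begin{equation}\label{eq:series}
d_{t+1}=Z_td_t-w\omega_tg(z_j;\theta^{[t]})-\eta_t\sum_{k\ge2}U_{t,k}[d_t,\dots,d_t]-w\omega_t\sum_{k\ge1}V_{t,k}[d_t,\dots,d_t].
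\end{equation}
Here $\|Z_t\|\le1+a_t$, and $U_{t,k}$, $V_{t,k}$ are $k$-linear maps of norm at most $M_H$ that do not depend on $w$.

The Markov brothers' inequality~\cite{rivlin} states that a real polynomial $P$ of degree at most $n$ satisfies
\[
\|P^{(k)}\|_{[-1,1]}\le\frac{n^2(n^2-1^2)\cdots(n^2-(k-1)^2)}{1\cdot3\cdots(2k-1)}\|P\|_{[-1,1]},\qquad1\le k\le n.
\]
Rescaling and pairing with unit vectors, we obtain for $\mathbb R^p$-valued $P$, $I=[-1,h]$ and all $k\ge0$
\begin{equation}\label{eq:markov}
\frac{\|P^{(k)}\|_I}{k!}\le\frac{(4n^2/h)^k}{(2k)!}\|P\|_I .
\end{equation}

For $h\ge1$, call $f$ \emph{$h$-regular} if $f(w)=\sum_{k\ge0}f_kw^k$ on $[-1,h]$ with $\sum_k\|f_k\|(2h)^k\le1$.

\subsection{One Phase of Training}
\begin{lemma}[Loss of Regularity in One Phase]\label{lem:phase}
Let $L\ge200$, $n_0=\lceil3L\rceil$ and $h=e^{-L}/\mu$, and let $R$ satisfy $8n_0^2\le e^R\le h$. Suppose that $d_s$ is $h$-regular for some $s\le t_2$. Then there is $s'\in[s,t_2]$ such that, for $s\le t\le s'$, the function $d_t$ is $he^{-R}$-regular and $\|e_t\|\le e^{2R}M/h$. Moreover, either $s'=t_2$ or
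\begin{equation}\label{eq:length}
\Big(1+\frac{50}L\Big)(A_{s'}-A_s)\ge\frac{(R-\ln(8n_0^2))(L-\ln(4L))}{\ln4}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $I=[-1,h]$, $\beta=1/L$ and $\lambda=\beta e^L\ge16$, so that $Mh=\beta/\lambda$. For integers $m\ge1$ and real $\sigma\ge1$, define
\[
W_m(\sigma)=\lambda^m\sigma^{-\lfloor m/2\rfloor}.
\]
These weights have three properties:
\begin{enumerate}[label=(W\arabic*)]
\item $W_1(\sigma)=\lambda$ and $W_{m+m'}(\sigma)\le W_m(\sigma)W_{m'}(\sigma)$.
\item $W_m(\chi\sigma)\le W_m(\sigma)/\chi$ for $m\ge2$ and $\chi\ge1$.
\item $W_m(\sigma)\ge\lambda^{\lceil m/2\rceil}$ for $\sigma\le\lambda$.
\end{enumerate}
Let $n$ be a positive integer with $8n^2\le e^R$, and let $1\le\sigma\le\lambda$. An \emph{$(n,\sigma)$-expansion} of $d_t$ is a representation $d_t=\sum_{m\ge1}P_m$ on $I$ by polynomials such that
\[
\deg P_m\le mn,\qquad\sum_{m\ge2}W_m(\sigma)\|P_m\|_I\le\beta .
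\]
No bound on $P_1$ is required.

\textbf{Step 1: The Initial Expansion.}
Let $P_1$ collect the terms of degree at most $n_0$ in the power series of $d_s$. For $m\ge2$, let $P_m$ collect those of degree in $((m-1)n_0,mn_0]$. Regularity gives $\sum_{m\ge2}2^{(m-1)n_0}\|P_m\|_I\le1$. Since $2^{n_0}\ge e^{2L}$, we have $\lambda^m\le\beta\,2^{(m-1)n_0}$ for $m\ge2$. This is therefore an $(n_0,1)$-expansion.

\textbf{Step 2: Stability Bounds the First Term.}
Take any $(n,\sigma)$-expansion of $d_t$. We have $h\le K$. So (B2) and (W3) give $\|P_1(k)\|\le Mh+\beta/\lambda=2\beta/\lambda$ at every integer $k\in I$. Each point of $I$ lies within distance $1$ of such an integer, and Eq.~\eqref{eq:markov} gives $\|P_1'\|_I\le(2n^2/h)\|P_1\|_I\le\|P_1\|_I/4$. Hence $\|P_1\|_I\le4\beta/\lambda$, and
\begin{equation}\label{eq:total}
\sum_{m\ge1}\lambda^{\lceil m/2\rceil}\|P_m\|_I\le\sum_{m\ge1}W_m(\sigma)\|P_m\|_I\le5\beta .
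\end{equation}
In particular $\|d_t\|_I<1$.

\textbf{Step 3: One SGD Update.}
Substitute the expansion into Eq.~\eqref{eq:series} and expand by multilinearity. Give a term with arguments $P_{m_1},\dots,P_{m_k}$ the grade $m_1+\dots+m_k$, and add one if it carries the factor $w$. Each grade $m$ receives finitely many terms, all polynomials of degree at most $mn$. Let $\widetilde P_m$ be their sum. Then $\widetilde P_1=Z_tP_1-w\omega_tg(z_j;\theta^{[t]})$. By (W1), Eq.~\eqref{eq:total} and $|w|\le h$, the expansion converges absolutely and
\[
\sum_{m\ge2}W_m(\sigma)\|\widetilde P_m\|_I\le(1+a_t)\beta+a_t\sum_{k\ge2}(5\beta)^k+\lambda hM_H\omega_t\sum_{k\ge1}(5\beta)^k\le\beta\chi_t,
\]
where
\[
\chi_t=1+(1+50\beta)a_t+10\lambda hM_H\omega_t .
\]
Since $\lambda hM_H\Omega\le\lambda h\mu=\beta$ and $a_t\le2$, we have $\chi_t\le4$. So if $\sigma\le\lambda/4$, then (W2) shows that $d_{t+1}$ has an $(n,\chi_t\sigma)$-expansion.

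\textbf{Step 4: Doubling the Degree.}
Given an $(n,\sigma)$-expansion, put $Q_m=P_{2m-1}+P_{2m}$. Then $\deg Q_m\le2mn$, and (W3) gives $\sum_{m\ge2}\lambda^m\|Q_m\|_I\le\beta$. If $8(2n)^2\le e^R$, this is a $(2n,1)$-expansion of the same function.

\textbf{Step 5: Length of the Phase.}
Start from Step 1. Apply Step 3 while $\sigma\le\lambda/4$, and apply Step 4 whenever $\sigma>\lambda/4$. Stop on reaching $t_2$, or when Step 4 is called for but $8(2n)^2>e^R$. Let $s'$ be the stopping time.

Suppose that $s'<t_2$ and that the final degree is $n=2^\nu n_0$. Then $(\nu+1)\ln4>R-\ln(8n_0^2)$. For each of the $\nu+1$ degrees used, $\sigma$ rose from $1$ to more than $\lambda/4$. By Bernoulli's inequality,
\[
(\nu+1)\ln(\lambda/4)\le\sum_{t=s}^{s'-1}\ln\chi_t\le(1+50\beta)(A_{s'}-A_s)+10\beta .
\]
As $\ln(\lambda/4)=L-\ln(4L)$, this proves Eq.~\eqref{eq:length}.

\textbf{Step 6: Error and Regularity.}
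For $s\le t\le s'$, the function $d_t$ has an expansion satisfying Eq.~\eqref{eq:total}. Since $m^4\le16^{\lceil m/2\rceil}\le16\lambda^{\lceil m/2\rceil-1}$, we get $\sum_mm^4\|P_m\|_I\le80\beta/\lambda=80Mh$. By Eq.~\eqref{eq:markov}, the series may be differentiated twice, and
\[
\|e_t\|\le\frac{\|d_t''\|_I}2\le\frac{2n^4}{3h^2}\sum_mm^4\|P_m\|_I\le\frac{54n^4M}h\le\frac{e^{2R}M}h .
\]
Next let $h'=he^{-R}$, so that $1\le h'\le h/(8n^2)$. Eq.~\eqref{eq:markov} gives
\[
\sum_{k\ge0}\frac{\|P_m^{(k)}(0)\|}{k!}(2h')^k\le\sum_{k\ge0}\frac{m^{2k}}{(2k)!}\|P_m\|_I\le e^m\|P_m\|_I\le\lambda^{\lceil m/2\rceil}\|P_m\|_I .
\]
The sum over $m$ is at most $5\beta\le1$. Hence $d_t$ is $h'$-regular.
\end{proof}

\subsection{Combining the Phases}
\begin{proof}[Proof of Theorem~\ref{thm:main} for $r=\infty$]
Let $R=R_0+A^{1/4}$, where $R_0\ge200$ is a large absolute constant. Phase $i$ will use $L=iR$ and $h=e^{-iR}/\mu$, with $1\le i\le4R$. In this range $R\le L\le4R^2$, so $8n_0^2\le e^R$. Also, Eq.~\eqref{eq:length} implies
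\begin{equation}\label{eq:phasei}
A_{s'}-A_s\ge(1-\kappa)\frac{iR^2}{\ln4},\qquad\kappa=\frac{C_1\ln R}R,
\end{equation}
for an absolute constant $C_1$. We take $R_0$ large enough that $\kappa\le1/2$.

Let $J$ be the least positive integer with $(1-\kappa)J^2R^2>2A\ln4$. Then
\[
JR\le2(1+\kappa)\sqrt{A\ln2}+R .
\]
Since $\sqrt A\le R^2$, we have $J\le4R$. Since $\kappa\sqrt A\le C_1A^{1/4}\ln R$, we have $e^{(J+2)R}\le\Psi_\infty(A)$ for large enough $C$. The hypothesis $\mu\Psi_\infty(A)\le1$ then gives $e^{-iR}/\mu\ge e^R$ for all $i\le J$.

We can therefore apply Lemma~\ref{lem:phase} for $i=1,\dots,J$ in turn, starting from $d_0=0$. Each phase supplies the regularity that the next one needs. If none reached $t_2$, Eq.~\eqref{eq:phasei} would give $A\ge(1-\kappa)J^2R^2/(2\ln4)>A$. So every $t\le t_2$ belongs to a phase $i\le J$, and
\[
\|e_t\|\le M\mu\,e^{(i+2)R}\le M\mu\Psi_\infty(A).\qedhere
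\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\textbf{Step 1: The Common Setup.}
Let $\omega=\eta/b=\eta M/5$. The parameter has a coordinate $x$, initially $-\omega$, and further coordinates that are initially $0$. The first batch consists of $z_j$, with loss $-x$, and $b-1$ samples with loss $0$. After this step, $x=\omega w$.

Each later batch consists of $b$ new samples with a common loss that has a critical point at the origin. So the recorded run stays at the origin, and $\Omega=\omega$. Here $A=T\ln(1+\eta)$. In part (i) we take $K=1/\omega$, which gives $\mu=4M+2\omega\le5M$. Write $\Gamma=(1+\eta)^{T-2}\in[e^A/4,e^A]$.

\textbf{Step 2: Part (i) for Finite $r$.}
Let $T\ge2$ and $s=\Gamma^{-1/(r-1)}\le1$. Take one step with the loss
\[
-\tfrac13s^{r+1}\sin(y/s)\big(1-\cos(x/s)\big),
\]
followed by $T-2$ steps with the loss $-y^2/2$. We have $\sin v\,(1-\cos u)=\sin v-\frac12\sin(v+u)-\frac12\sin(v-u)$. So the displayed loss satisfies $\|\nabla^kg\|\le s^{r-k}(1+2^{(k+1)/2})/3\le k!\,4^{k-1}$ for $1\le k\le r$, and (B1) holds.

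The displayed loss is used when $y=0$, so it leaves $x$ unchanged. At the end,
\[
x=\omega w,\qquad y=\tfrac13\eta s\big(1-\cos(\omega w/s)\big).
\]
The value of $|y|$ never decreases and ends at most $\omega|w|$, so (B2) holds. The derivative of $y$ at $w=0$ vanishes, and $\omega\le s$ by the condition on $b$. Using $1-\cos u\ge u^2/3$ for $|u|\le1$, we obtain
\[
\|e_T\|\ge\frac{\eta\omega^2}{9s}\ge\frac{\eta^3}{900}M^2e^{A/(r-1)} .
\]

\textbf{Step 3: Part (i) for $r=\infty$.}
Let $n\ge1$, and use the coordinates $x,y_0,\dots,y_{n-1}$. For $i=0,\dots,n-1$, stage $i$ starts with $x=x_i$ and $y_i=0$. It has three parts:
\begin{enumerate}
\item One step with the loss $-y_ix^2$. This sets $y_i=\eta x_i^2$ and leaves $x$ unchanged.
\item $N_i=\lceil\ln(4^i/\eta^2)/\ln(1+\eta)\rceil$ steps with the loss $-\gamma_iy_i^2/2$, where $\gamma_i\in[0,1]$ satisfies $(1+\eta\gamma_i)^{N_i}=4^i/\eta^2$. Now $y_i=4^ix_i^2/\eta$.
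\item One step with the loss $xy_i$. This gives $x_{i+1}=x_i-4^ix_i^2$ and $y_i=(x_i-x_{i+1})/\eta-\eta x_i$.
\end{enumerate}
We add $\frac12\sum_{l<i}y_l^2$ to every loss of stage $i$. Each finished coordinate is then multiplied by $1-\eta$ at every later step. All these losses are polynomials of degree at most three. On the ball of radius $1/4$, their Hessians have norm at most $1$ and their third derivatives have norm at most $6\le2/\rho$. So (B1) holds with $r=\infty$.

We check (B2). The numbers $u_i=4^ix_i$ follow the logistic map $u_{i+1}=4u_i(1-u_i)$. For $0\le w\le K$ they stay in $[0,1]$, so the $x_i$ are nonnegative and nonincreasing. For $w=-1$ we have $|x_{i+1}|=|x_i|+4^ix_i^2$. Now $A\ge\sum_{i<n}i\ln4\ge(n-1)^2\ln2$, so $b\ge8\Phi_\infty(A)\ge2\cdot4^n$. By induction, $|x_i|\le\omega+4\omega^24^n/3\le2\omega$.

In both cases, $|x_i|\le2\omega|w|$ and $\sum_i|x_{i+1}-x_i|\le\omega|w|$. So at every step,
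\[
\|d_t(w)\|\le2\omega|w|+\frac{\omega|w|}\eta+2\eta\omega|w|\sum_{k\ge0}(1-\eta)^k\le M|w| .
\]

We have $x_n'(0)=\omega$. For $w=-1$, every $|x_i|$ is at least $\omega$, and thus
\[
\|e_T\|\ge|x_n(-1)|-\omega\ge\omega^2\sum_{i<n}4^i\ge\omega^24^{n-1}.
\]
Finally,
\[
A\le\ln2+\sum_{i<n}\big(i\ln4+2\ln(1/\eta)+3\ln2\big)\le(n+C_\eta)^2\ln2
\]
for a constant $C_\eta$. Hence $4^n\ge4^{-C_\eta}\Phi_\infty(A)$, which completes (i).

\textbf{Step 4: Part (ii).}
Take one step with the loss $-yx^2$, followed by $T-2$ steps with the loss $-y^2/2$. As in Step 3, (B1) holds with $r=\infty$. At the end, $x=\omega w$ and $y=\eta\Gamma\omega^2w^2$. Since $\Gamma\omega K\le1$, we have $|y|\le\omega|w|$ at all times for $|w|\le K$, so (B2) holds. The error is $\eta\Gamma\omega^2\ge\eta^3M^2e^A/100$. Lastly, $b\le2Ke^A$ gives $Me^A\ge1/K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
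\begin{proof}
\textbf{Step 1: Duplication as a Shift of the Noise.}
Condition on all randomness except $\xi=\xi_s$, and put $v=-\omega_sg(z_j;\theta^{[s]})$. If $v=0$, all $d_t$ vanish, so assume $v\ne0$. For $t\le s$ we have $d_t=0$. For $t>s$ we have $\theta_w^{[t]}=\Theta_t(\xi+wv)$, with a map $\Theta_t$ that does not depend on $w$. Define
\[
F(\xi)=\max_{s<t\le t_2}\|\Theta_t(\xi-v)-\Theta_t(\xi)\| .
\]
Then $\|d_t(-1)\|\le F(\xi)$, and $\|d_t(k)\|\le\sum_{l=1}^kF(\xi+lv)$ for $k\ge1$.

Let $\Lambda=2e^3\bar M/\delta$. Call $\xi$ \emph{bad} if $\sum_{l=0}^kF(\xi+lv)>(k+1)\Lambda$ for some integer $0\le k\le K$. For the least such $k$, call $\{\xi,\xi+v,\dots,\xi+kv\}$ its \emph{block}. If $\xi$ is not bad, then (B2) holds with the constant $2\Lambda\le81\bar M/\delta$.

\textbf{Step 2: Comparing Densities.}
Let $u=\sqrt{2\ln(4/\delta)}\geq1$ and $B=\{\xi:|\langle\xi,v\rangle|\le u\tau\|v\|\}$. Then $\mathbb P(\xi\notin B)\le\delta/2$. Let $\pi$ be the density of $\xi$. For $\xi\in B$ and $0\le l\le K$, we have $l\|v\|\le\tau/u$, and so $|\ln(\pi(\xi+lv)/\pi(\xi))|\le3/2$. On the block of a bad point of $B$, it follows that
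\[
\sum\pi\le e^3\Lambda^{-1}\sum\pi F .
\]

\textbf{Step 3: Covering the Bad Points.}
Each progression $\zeta+\mathbb Zv$ meets $B$ in finitely many points. Repeatedly select the block of the first bad point of $B$ that is not yet covered. The selected blocks are disjoint and cover all bad points of $B$ in the progression. Sum the last inequality over these blocks, and integrate over the slab $0\le\langle\zeta,v\rangle<\|v\|^2$. After removing the conditioning, we obtain
\[
\mathbb P(\xi\in B\text{ and $\xi$ is bad})\le e^3\Lambda^{-1}\mathbb EF(\xi)\le\delta/2 .
\]
Thus $\xi$ is bad with probability at most $\delta$.
\end{proof}

\end{document}
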